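# Efficient sparse regression pays for every common factor in the worst case, if planted label cover is hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-adjusted regression fits one free coefficient for each of the $m$ common factors in the covariates. When the response is a $d$-sparse linear function of the $p$ covariates, this cost is statistically unnecessary, because best subset selection predicts well from $O(d\log p)$ observations for every $m$. This paper shows that polynomial-time procedures cannot avoid the cost, provided that a planted random label cover problem is hard. There are Gaussian factor models with $d\le m^{\kappa}$, for any fixed $\kappa>0$, and $p$ polynomial in $m$, in which the worst-case prediction error of every efficient estimator is at least $(1-o(1))\,m/(m+n)$ for polynomially bounded sample size $n$. If $n\le m$, no efficient procedure can screen for a covariate with unit coefficient when the other nonzero coefficients are very small. Both statements hold even if the loadings and the factors are revealed. Under a subexponential form of the assumption, $d$ and $\log p$ can be polylogarithmic in $m$. Earlier conditional lower bounds for general predictors reached only about $d^2$ observations. The assumption is not proved here, but an unconditional low-degree bound is given in its support.

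**AMS 2000 subject classifications:** Primary 62J05, 68Q17; secondary 62H25.

**Keywords and phrases:** Factor analysis, Augmented model, Computational-statistical gap, Label cover, Sparse regression, Variable selection.

## 1. INTRODUCTION

Common factors create the kind of dependence under which the LASSO can fail. Kneip and Sarda [17] respond by adding principal components to the regression. Zhang and Ng [22] allow heteroscedastic idiosyncratic factors and regress on maximum likelihood estimates of the common and idiosyncratic factors. Related procedures are studied in [10] and [11]. In such augmented models, every common factor has its own coefficient. This costs little when the number $m$ of factors is bounded, as it is in [22]. It costs much more when there are many regional or sectoral factors.

It is pointed out in [22] that the ordinary linear model is the special case of the augmented model in which the factor coefficients satisfy $b=\Lambda^T\gamma$, where $\Lambda$ is the loading matrix and $\gamma$ is the sparse coefficient vector. This restriction has great statistical value. With it, best subset selection predicts well from $O(d\log p)$ observations, however large $m$ is; see [16] and [21]. The question studied here is whether an efficient procedure can make use of the restriction.

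Every positive definite covariance matrix has a factor representation when $m$ is unrestricted. The question therefore contains a basic open problem: can sparse regression with a general Gaussian design be solved in polynomial time from $\mathrm{poly}(d,\log p)$ observations? Kelner, Koehler, Meka and Rohatgi [16] give an efficient method that uses $O((d^2+m)\log p)$ observations. They, and independently Buhai, Ding and Tiegel [4], show that about $d^2$ observations are needed, assuming that low-degree polynomials are optimal for a planted problem in sparse principal component analysis. Other lower bounds concern procedures that must return a sparse vector or the exact support, as in [12], [13], [18], [20] and [23], or particular methods such as the preconditioned LASSO [15]. It is remarked in [16], and again in [5], that there was not even an accepted candidate for a family of covariance matrices with a much larger gap.

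In this paper such a family is constructed. Assuming that planted random label cover is hard, an efficient procedure needs on the order of $m$ observations, even when $m$ exceeds any prescribed power of $d\log p$. This gives a conditional negative answer to the open problem. It also shows that the term $m$ in the bound of [16] is necessary, up to a factor $\log p$. The proof shows that an essentially arbitrary $b$ can be written as $\Lambda^T\gamma$, with $\gamma$ very sparse, for a random loading matrix $\Lambda$ that reveals nothing about $b$ to an efficient observer.

Several ingredients come from cryptography. Lemma 1 is a real-valued version of an information-theoretic distributed point function [3], built from matching vectors as in [8] and [9]. Hiding secret shares among decoys by means of a planted problem is an idea used in [1]. Deriving hardness of prediction from pseudorandomness follows a strategy seen, for example, in [7]. The new step is a linear transformation that lowers the sparsity from $d$ to $d^{1-c}$ without revealing the support, and that can be iterated.

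Section 2 describes the models and the planted problem. The lower bounds are stated in section 3, and evidence for the hardness conditions is given in section 4. Section 5 discusses what remains open. The proofs, the technical lemmas and the construction of the loadings are in the appendices.

## 2. REGRESSION AGAINST MANY COMMON FACTORS

### 2.1 The linear model and the augmented model

For $t=1,\ldots,n$, the covariates are

$$x_t=\Lambda f_t+\eta_t, \tag{1}$$

where $\Lambda$ is $p\times m$, $f_t\sim N(0,I_m)$ and $\eta_t\sim N(0,\Phi)$. As in [22], $\Phi=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$ with $C_0^{-1}\le\sigma_j^2\le C_0$ for a constant $C_0$. The response follows the linear model

$$y_t=\gamma^Tx_t+\epsilon_t, \tag{2}$$

where $\epsilon_t\sim N(0,1)$ and $\gamma$ has at most $d$ nonzero entries. All the $f_t$, $\eta_t$ and $\epsilon_t$ are independent. The augmented model is

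$$y_t=b^Tf_t+\beta^T\eta_t+\epsilon_t . \tag{3}$$

Model (2) is model (3) with $\beta=\gamma$ and $b=\Lambda^T\gamma$. All lower bounds below concern the smaller model (2).

With $\Sigma=\Lambda\Lambda^T+\Phi$, the prediction error of an estimator $\hat\gamma$ is

$$R(\hat\gamma)=(\hat\gamma-\gamma)^T\Sigma(\hat\gamma-\gamma)=\|\Lambda^T(\hat\gamma-\gamma)\|^2+\|\Phi^{1/2}(\hat\gamma-\gamma)\|^2 . \tag{4}$$

The estimator is not required to be sparse.

### 2.2 Efficient procedures

A procedure is called *efficient* if it is computed by Boolean circuits with at most $p^K$ gates for some constant $K$. The circuits may use random bits and may depend on $d$ and $\Phi$. Their input consists of $\Lambda$, which will be rational, and binary digits of all the $f_t$, $\eta_t$ and $y_t$.

The procedure can compute the covariates from this input to polynomially many digits. It is given more than a statistician observes, which only strengthens the lower bounds.

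### 2.3 Planted label cover

Let $h,k,N,q,P$ be positive integers. There are $k$ groups of $h$ *lists*, and each list has $P$ *entries*. There are also $N$ *constraints*. Each constraint $r$ is attached to one list $i(r,c)$ in each group $c$, and these lists are chosen independently and uniformly. The constraint gives every entry $a$ of the list $i(r,c)$ a *label* $\pi(r,c,a)$ from a set of size $q$. An instance consists of the attachments and the labels.

* Under the **null law**, all labels are independent and uniform.
* Under the **planted law**, a hidden entry $a_i^*$ of each list $i$ and a label $w_r$ for each constraint $r$ are chosen independently and uniformly. Then $\pi(r,c,a^*_{i(r,c)})=w_r$ for all $r$ and $c$. The other labels are independent and uniform.

Thus a planted instance has one entry per list such that the $k$ labels seen by each constraint agree. The *advantage* of a circuit is the absolute difference between its acceptance probabilities under the two laws. Random and planted label cover are studied, with other parameters, in [6].

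## 3. MAIN RESULTS

### 3.1 Notation

Let $X$, $F$ and $E$ be the matrices with rows $x_t^T$, $f_t^T$ and $\eta_t^T$. Let $Y$ and $\epsilon$ be the vectors of responses and errors. Write $E_j$ for the $j$-th column of $E$, $e_j$ for the $j$-th coordinate vector, and $\|\cdot\|$ for the Euclidean norm. Limits are taken as $m\to\infty$.

### 3.2 Hardness conditions and hidden factor coefficients

Either of the following conditions will be assumed.

**(A1)** There are $\alpha\in(0,1/2]$ and an integer $g\ge1$ with the following property. For every $K$ and all sufficiently large $h$, every circuit with at most $h^K$ gates has advantage at most $h^{-\alpha}$ whenever

$$2\le k\le h^{\alpha},\qquad N\le h^{1+\alpha},\qquad h\le q\le h^K,\qquad P=q^g .$$

**(A2)** The same holds with $h^K$ replaced by $\exp(h^\alpha)$ in both places.

The constant $\alpha$ may be arbitrarily small and $g$ arbitrarily large. The first result shows that any polynomially bounded integer vector of factor coefficients can be hidden in a sparse combination of loadings.

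**Proposition 1.** *Fix an integer $A'\ge1$. Assume (A1) and fix $\kappa\in(0,1)$, or assume (A2). There are a constant $C$ and integer sequences $\bar d$ and $\bar p\ge m$ that satisfy, for large $m$,*

$$\bar d\le m^\kappa,\quad \bar p\le m^C\qquad\text{under (A1)}, \tag{5}$$

$$\bar d\le(\log m)^C,\quad \log\bar p\le(\log m)^C\qquad\text{under (A2)}. \tag{6}$$

*There are also a random $\bar p\times m$ matrix $\Lambda_*$ and, for each $z\in\mathbb Z^m$ with $\|z\|_\infty\le m^{A'}$, a random pair $(\Lambda_z,\theta_z)$, such that the following hold for large $m$.*

*(i) The matrix $\Lambda_z$ is $\bar p\times m$. The entries of $\Lambda_z$ and $\Lambda_*$ are rationals of absolute value at most $\bar p^{\,5}$, with a common denominator at most $\bar p$. The vector $\theta_z\in\{0,1\}^{\bar p}$ has exactly $\bar d$ ones.*

*(ii) $\Lambda_z^T\theta_z=z$ with probability at least $1-2m^{-1/2}$.*

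*(iii) For every $K$, uniformly over $z$ and over circuits $\mathcal C$ with at most $\bar p^{\,K}$ gates,*

$$\Pr\{\mathcal C(\Lambda_z)=1\}-\Pr\{\mathcal C(\Lambda_*)=1\}\to0 .$$

The construction starts from a trivial representation of $z$ as a sum of $m$ rows of a fixed matrix. Suppose that $z$ is currently a sum of $N$ rows. The index of each of these rows is split into $k$ short random shares, from which the corresponding coordinate vector is recovered by a sum. The $Nk$ shares are packed into about $kN^{1/(1+\alpha)}$ new rows, and each new row is placed in a list of decoys. Telling these lists apart from lists of decoys alone is the planted label cover problem. One such step reduces the sparsity by a power and multiplies the logarithm of the dimension by only a constant, so it can be repeated.

### 3.3 Lower bounds for selection and prediction

**Theorem 3.1.** *Fix an integer $A\ge1$ and $C_0\ge1$. Assume (A1) and fix $\kappa\in(0,1)$, or assume (A2). There are sequences $d$ and $p$, obeying the bounds in (5) or (6) respectively for some $C$, with the following property.*

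*Take any $\Phi$ as in section 2.1, any $n\le m^A$, any $\delta\in(0,1)$ and any efficient procedure. Each statement below holds for some sequence of models (1)–(2) in which $\gamma$ has at most $d$ nonzero entries and the loadings are bounded by $p^5$.*

*(a) Suppose that $n\le m$ and the procedure returns a set $\hat I$ of covariates. One coefficient $\gamma_J$ equals 1, the other coefficients have Euclidean norm at most $1/m$, and*

$$\Pr\{J\in\hat I,\ |\hat I|\le\delta p\}\le2\delta+o(1).$$

*(b) Suppose that the procedure returns a vector $\hat\gamma\in\mathbb R^p$. Then $\gamma^T\Sigma\gamma\to1$ and*

$$\Pr\Big\{R(\hat\gamma)\ge(1-\delta)\frac{m}{m+n}\Big\}\to1 .$$

*(c) Suppose that $n\to\infty$, $n=o(m)$, and the procedure returns fitted values $\hat\mu\in\mathbb R^n$. Then $\gamma^T\Sigma\gamma\to1$ and*

$$\Pr\Big\{\frac1n\|\hat\mu-X\gamma\|^2\ge\frac{1-\delta}{2}\Big\}\to1 .$$

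When $n=o(m)$, part (b) says that no efficient estimator improves on $\hat\gamma=0$ in the worst case. Part (c) says that no efficient fit improves on $Y/2$, which ignores the covariates.

Two known upper bounds put the theorem in context. At any fixed confidence level, best subset selection has $R=O(d\log p/n)$ once $n$ exceeds a constant multiple of $d\log p$. The rescaled LASSO of [16] runs in polynomial time and has $R=O((d^2+m)\log p/n)$ once $n$ exceeds a constant multiple of $(d^2+m)\log p$. Since $\Sigma\succeq C_0^{-1}I$, thresholding either estimator at $1/2$ finds the index $J$ of part (a) as soon as $R<1/(16C_0)$.

Hence $O(d\log p)$ observations suffice statistically. For $\kappa\le1/2$, and in case (6), the theorem determines the number needed by efficient procedures: it is $m$, up to a factor $O(\log p)$.

**Corollary 3.2.** *Consider model (2) with a Gaussian design, $\gamma^T\Sigma\gamma\le2$, and a known $\Sigma$ whose condition number is polynomial in $p$. Under (A1), there is no constant $c$ for which an efficient procedure always attains $R(\hat\gamma)\le1/2$, with probability at least $1/2$, from $n\le(d\log p)^c$ observations. Under (A2), there is $c>0$ for which this is impossible even from $n\le\exp\{(d\log p)^c\}$ observations.*

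## 4. EVIDENCE FOR THE HARDNESS CONDITIONS

Conditions (A1) and (A2) are conjectures. Like the assumption behind the $d^2$ bounds of [4] and [16], they are supported by a low-degree calculation in the sense of [14].

Fix the attachments. A statistic is said to have *degree at most $t$* if it is a sum of functions, each of which depends on the labels of at most $t$ entries. These functions are otherwise arbitrary. In particular, every polynomial of degree $t$ in the label indicators is included.

**Proposition 2.** *Let $k\le h$, $N\le h^{3/2}$, $q\ge h$ and $P\ge q^{11}$. With probability tending to one as $h\to\infty$, the attachments are such that every statistic $\varphi$ of degree at most $h^{1/6}$ satisfies*

$$\big|\mathbb E_{\rm planted}\,\varphi-\mathbb E_{\rm null}\,\varphi\big|\le\frac{\sqrt2}{q}\,\big(\mathrm{Var}_{\rm null}\,\varphi\big)^{1/2}.$$

This statement is unconditional. It does not imply (A1), because low-degree bounds can miss algebraic algorithms. The obvious such algorithm does not appear to help here. The indicator vector of the hidden entries satisfies at most $Nkq+kh$ natural linear equations, far fewer than its $khP$ coordinates. The spectral attacks of [2] and [19] on related generators likewise need about as many constraints as there are entries.

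## 5. CONCLUSION

If planted label cover is hard, the restriction $b=\Lambda^T\gamma$ does not spare an efficient procedure the cost of fitting $m$ free factor coefficients in the worst case. The difficulty does not come from estimating the factor model, since it persists when the loadings and the factors are revealed.

The result has several limits. It concerns large loadings and a growing number of factors, so it does not affect the bounded-$m$ setting of [22]. The support is tied to the loadings, which is consistent with the positive results for random supports in [5]. Part (a) of Theorem 3.1 uses very small nuisance coefficients, and no lower bound is proved when all nonzero coefficients are large. The number of factors is at most a small power of $p$, so it remains open whether nearly $p$ observations can be necessary. It also remains open whether (A1) follows from a more established assumption.

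## APPENDIX A. PROOFS OF MAIN RESULTS

*Proof of Proposition 1.* Run the algorithm of Appendix C, with the threshold $D$ chosen below. Throughout, $m$ is large.

*Sizes.* The numbers $d_l$ and $p_l$ are not random and do not depend on $z$. By Lemma 2,

$$p_l^2\le p_{l+1}\le p_l^{8g},\qquad d_{l+1}=k_lh_l,\qquad k_l\le(\log p_l)^4,\qquad h_l=\lceil d_l^{1/(1+\alpha)}\rceil . \tag{7}$$

Put $\vartheta=(1+\alpha/2)/(1+\alpha)<1$. If $d_l$ is large and

$$k_l\le h_l^{\alpha/3}, \tag{8}$$

then $d_{l+1}\le h_l^{1+\alpha/3}\le d_l^{\vartheta}$.

Under (A1), take $D=m^\kappa$ and a constant integer $L_0$ with $\vartheta^{L_0}\le\kappa$. By (7), $\log p_l=O(\log m)$ for $l\le L_0$.

Under (A2), take $L_0=\lceil\log\log m/\log(1/\vartheta)\rceil$. For $l\le L_0$, (7) gives

$$\log p_l\le(8g)^{L_0}\log p_0\le(\log m)^{C_1},$$

where $C_1\ge1$ depends only on $\alpha$, $g$ and $A'$. Take $D=(\log m)^{24C_1/\alpha}$.

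In both cases $m^{\vartheta^{L_0}}\le D$, and $k_l\le D^{\alpha/6}$ for $l\le L_0$. Level $l$ is executed only if $d_l>D$, and then $h_l\ge D^{1/2}$, so (8) holds. By induction $d_l\le m^{\vartheta^l}$, and the algorithm stops at some $L\le L_0$. This proves (5) and (6) for $\bar d=d_L$ and $\bar p=p_L$.

*Part (i).* By (7), $\prod_{l<L}p_l\le\bar p$. The entries of $\Lambda^{(0)}$ are integers bounded by $p_0$. By Lemma 2, multiplication by $G_l$ increases the largest absolute entry by a factor at most $p_l^4$, and the common denominator by a factor at most $p_l$. The stated bounds follow.

*Part (ii).* We have $(\Lambda^{(0)})^T\theta^{(0)}=z$. If $G_l^T\theta^{(l+1)}=\theta^{(l)}$, then

$$(\Lambda^{(l+1)})^T\theta^{(l+1)}=(\Lambda^{(l)})^TG_l^T\theta^{(l+1)}=(\Lambda^{(l)})^T\theta^{(l)} .$$

By Lemma 2(a), the probability that this fails at some level is at most $\sum_lp_l^{-1/2}\le2m^{-1/2}$.

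*Part (iii).* For $0\le l\le L$, let $\mathcal H_l$ be the law of $G_{L-1}\cdots G_0\Lambda^{(0)}$ when the levels below $l$ are generated as in Step 2 of Appendix C and the other levels as in Step 4. Then $\mathcal H_L$ is the law of $\Lambda_z$, and $\mathcal H_0$ is the law of $\Lambda_*$.

Compare $\mathcal H_{l+1}$ with $\mathcal H_l$. In both, the matrices above level $l$ are independent of everything else. In $\mathcal H_{l+1}$, the matrix at level $l$ is $G(\mathcal I,\theta^{(l)})$ for a planted instance $\mathcal I$. By Lemma 2(b), in $\mathcal H_l$ it may be taken to be $G(\mathcal I,\theta^{(l)})$ for a null instance $\mathcal I$.

Condition on $\theta^{(l)}$, $\Lambda^{(l)}$ and $G_{l+1},\ldots,G_{L-1}$, all of which are independent of $\mathcal I$. Build these values and the tables of Lemma 1 into a circuit. This circuit reads $\mathcal I$, forms $G(\mathcal I,\theta^{(l)})$, multiplies the matrices and applies $\mathcal C$. It does not need the hidden entries of $\mathcal I$. It has at most $\bar p^{\,K'}$ gates, where $K'\ge1$ depends only on $K$.

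The parameters of $\mathcal I$ satisfy

$$2\le k_l\le h_l^\alpha,\qquad N=d_l\le h_l^{1+\alpha},\qquad h_l\le q\le\bar p .$$

Under (A1), $\bar p^{\,K'}$ is bounded by a fixed power of $h_l$, because $h_l\ge m^{\kappa/2}$. Under (A2), $\bar p^{\,K'}\le\exp(h_l^\alpha)$, because $h_l^\alpha\ge(\log m)^{12C_1}$. In either case the conditional advantage is at most $h_l^{-\alpha}\le D^{-\alpha/2}$. Averaging, and summing over $l$, bounds the absolute value of the difference in (iii) by $L_0D^{-\alpha/2}$, which tends to zero. □

*Proof of Theorem 3.1.* Apply Proposition 1 with $A'=A+4$, and with $\kappa/2$ in place of $\kappa$ under (A1). Put

$$p=2\bar p,\qquad d=\bar d+1,\qquad \tau=m^{-A-1}.$$

Extend $\Lambda_z$, $\Lambda_*$ and $\theta_z$ by $\bar p$ zero rows.

Draw independently $F$, $E$, $\epsilon$, an index $J$ uniform on $\{\bar p+1,\ldots,2\bar p\}$, and $b\sim N(0,\rho^2I_m)$. For part (a), take $\rho=m^2$ and $\beta=e_J$. For parts (b) and (c), take $\rho=m^{-1/2}$ and $\beta=0$. If $\|b\|_\infty\le m^3$, which has probability tending to one, let $z$ be $b/\tau$ rounded to the nearest integer vector. Otherwise let $z=0$. Consider three experiments.

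1. $\Lambda=\Lambda_z$, $\gamma=\tau\theta_z+\beta$ and $Y=X\gamma+\epsilon$.
2. $\Lambda=\Lambda_z$ and $Y=Fb+E\beta+\epsilon$.
3. $\Lambda=\Lambda_*$, drawn independently of everything else, and $Y=Fb+E\beta+\epsilon$.

Experiment 1 is a mixture of the sparse linear models allowed in the theorem. Experiment 3 is the augmented model (3) with $b$ unrelated to the loadings.

When $\|b\|_\infty\le m^3$ and $\Lambda_z^T\theta_z=z$, the responses in experiments 1 and 2 differ by

$$\Delta=F(\tau z-b)+\tau E\theta_z .$$

Given such $b$, $\Lambda_z$ and $\theta_z$,

$$\mathbb E\|\Delta\|^2=\mathbb E\|F(\tau z-b)\|^2+\mathbb E\|\tau E\theta_z\|^2\le n\tau^2(m+C_0\bar d)\to0 . \tag{9}$$

The total variation distance between $N(\mu+\Delta,I)$ and $N(\mu,I)$ is at most $\|\Delta\|/2$. Hence the laws of $(\Lambda,b,J,F,E,Y)$ in experiments 1 and 2 are at distance $o(1)$.

Call an event *checkable* if, for each fixed value of $(b,J,F,E,Y)$ and of the random bits of the procedure, it is decided from $\Lambda$ by a circuit whose size is bounded by a fixed power of $p$. Conditionally on these values, $\Lambda$ has the law of $\Lambda_z$ in experiment 2 and that of $\Lambda_*$ in experiment 3. Proposition 1(iii) therefore gives

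$$\Pr\nolimits_1(\mathcal E)=\Pr\nolimits_3(\mathcal E)+o(1)\qquad\text{for every checkable }\mathcal E. \tag{10}$$

*Part (a).* The event $\mathcal E=\{J\in\hat I,\ |\hat I|\le\delta p\}$ is checkable. In experiment 3, given $(\Lambda,J,F,E)$,

$$Y\sim N(E_J,\Omega),\qquad\Omega=I_n+\rho^2FF^T .$$

Let $s_t$ be the distance from $f_t$ to the span of the other rows of $F$. Then

$$\frac1{(\Omega^{-1})_{tt}}=\min_{v:\,v_t=1}v^T\Omega v\ge1+\rho^2s_t^2 .$$

Since $n\le m$, the variable $s_t^2\sim\chi^2_{m-n+1}$ stochastically dominates $\chi^2_1$. Bounding the normal density by its maximum gives

$$\mathbb E(\Omega^{-1})_{tt}\le\frac1{\sqrt{2\pi}}\int_{-\infty}^{\infty}\frac{dx}{1+\rho^2x^2}\le\frac2\rho .$$

Replacing $N(E_J,\Omega)$ by $N(0,\Omega)$ thus changes the joint law, in total variation, by at most

$$\tfrac12\big(\mathbb E\,E_J^T\Omega^{-1}E_J\big)^{1/2}\le\tfrac12(2C_0n/\rho)^{1/2}\to0 .$$

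After this replacement, $J$ is independent of the input of the procedure, so $\mathcal E$ has probability at most $\delta p/\bar p=2\delta$. By (10), $\Pr_1(\mathcal E)\le2\delta+o(1)$. Some realization of $(\Lambda,\gamma,J)$ attains this bound. Every realization has $\gamma_J=1$ and $\|\tau\theta_z\|\le1/m$.

*Part (b).* By decreasing $\delta$, assume that it is rational. Put $r_n=m/(m+n)$ and $\hat b=\Lambda^T\hat\gamma$. The event

$$\mathcal E=\{\|\hat b-\tau z\|^2\le(1-\delta)r_n\}$$

is checkable. In experiment 1, by (4), it occurs whenever $R(\hat\gamma)<(1-\delta)r_n$ and $\Lambda_z^T\theta_z=z$.

Since $\tau^2m=o(r_n)$, the event $\mathcal E$ implies $\|\hat b-b\|^2\le(1-\delta/2)r_n$ outside an event of probability $o(1)$. In experiment 3, given $(\Lambda,F,E,Y)$ and the random bits, $\hat b$ is fixed and $b$ is Gaussian with covariance $V=(mI_m+F^TF)^{-1}$. By Anderson's inequality, a ball of given radius has the largest Gaussian probability when it is centered at the mean. Therefore

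$$\Pr\nolimits_3(\mathcal E)\le\Pr\{\xi^TV\xi\le(1-\delta/2)r_n\}+o(1),$$

where $\xi\sim N(0,I_m)$ is independent of $F$. The Cauchy–Schwarz inequality gives

$$\xi^TV\xi\ge\frac{\|\xi\|^4}{\xi^TV^{-1}\xi}=\frac{\|\xi\|^2}{m+\|F\xi\|^2/\|\xi\|^2}=(1+o_p(1))\,r_n ,$$

because $\|F\xi\|^2/\|\xi\|^2\sim\chi^2_n$. Thus $\Pr_3(\mathcal E)\to0$, and (10) gives $\Pr_1\{R(\hat\gamma)<(1-\delta)r_n\}\to0$.

In experiment 1, $|\gamma^T\Sigma\gamma-1|\le m^{-1/4}$ with probability tending to one, since $m\|b\|^2\sim\chi^2_m$. Averaging over the pairs $(\Lambda,\gamma)$ with this property gives the required sequence of models.

*Part (c).* Again take $\delta$ rational, and use the checkable event

$$\mathcal E=\{\|\hat\mu-\tau Fz\|^2\le(1-\delta/2)n/2\}.$$

By (9), $\|X\gamma-\tau Fz\|=o_p(1)$ in experiment 1, and $\|Fb-\tau Fz\|=o_p(1)$ in experiment 3.

In experiment 3, the conditional law of $Fb$ given $(\Lambda,F,E,Y)$ is Gaussian with covariance $U(I_n+U)^{-1}$, where $U=FF^T/m$. The singular values of $F$ lie within $\sqrt n+O_p(1)$ of $\sqrt m$. As $n=o(m)$, the conditional covariance tends in probability to $I_n/2$ in operator norm. Anderson's inequality and $n\to\infty$ give

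$$\Pr\nolimits_3\{\|\hat\mu-Fb\|^2\le(1-\delta/4)n/2\}\to0 .$$

Hence $\Pr_3(\mathcal E)\to0$. By (10), $\Pr_1\{\|\hat\mu-X\gamma\|^2<(1-\delta)n/2\}\to0$. The models are then selected as in part (b). □

*Proof of Corollary 3.2.* Take $\Phi=I_p$. The eigenvalues of $\Sigma$ then lie between $1$ and $1+p^{12}$, and $\Sigma$ can be computed from $\Lambda$. Under (A1), given $c\ge1$, choose $\kappa<1/(2c)$, so that $(d\log p)^c=o(m)$. Under (A2), $d\log p\le(\log m)^{2C}$, so that $\exp\{(d\log p)^c\}=o(m)$ for $c=1/(4C)$. In both cases, apply Theorem 3.1(b) with $\delta=1/4$. □

*Proof of Proposition 2.* Fix attachments that satisfy Lemma 3. Under the null law, the label vectors of different entries are independent. The orthogonal (Hoeffding) decomposition gives

$$\varphi-\mathbb E_{\rm null}\,\varphi=\sum_{1\le|U|\le h^{1/6}}\varphi_U,\qquad \mathrm{Var}_{\rm null}\,\varphi=\sum_U\mathbb E_{\rm null}\,\varphi_U^2 .$$

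Here $U$ ranges over sets of entries. The function $\varphi_U$ depends only on their labels, and it has mean zero in the labels of each one.

Under the planted law, condition on which entries are hidden. If some entry of $U$ is not hidden, its labels are uniform and independent of all others, so $\varphi_U$ has conditional mean zero. All entries of $U$ are hidden with probability at most $P^{-|U|}$, and this requires them to lie in a set $T$ of $|U|$ distinct lists.

In that case the labels of $U$ are uniform subject to $x(T)\le7|U|$ independent equalities, with $x(T)$ as in Lemma 3. Their density with respect to the null law has second moment $q^{x(T)}$. Hence

$$|\mathbb E_{\rm planted}\,\varphi_U|\le P^{-|U|}q^{7|U|/2}\big(\mathbb E_{\rm null}\,\varphi_U^2\big)^{1/2}.$$

There are at most $(khP)^t$ sets $U$ of size $t$, and $kh\le q^2$. By the Cauchy–Schwarz inequality, the squared difference of the two means is at most

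$$\mathrm{Var}_{\rm null}\,\varphi\cdot\sum_{t\ge1}\Big(\frac{khq^7}{P}\Big)^t\le\mathrm{Var}_{\rm null}\,\varphi\cdot\sum_{t\ge1}q^{-2t}\le\frac{2}{q^2}\mathrm{Var}_{\rm null}\,\varphi .\qquad\square$$

## APPENDIX B. TECHNICAL LEMMAS

**Lemma 1.** *For every sufficiently large integer $p$, there are an integer $2\le k\le(\log p)^4$, a set $\mathcal W$ of size $q\in[p^2,p^6]$, permutations $T_{c,j}$ of $\mathcal W$, and maps $\psi_c:\mathcal W\to\mathbb R^p$, for $c\le k$ and $j\le p$, with the following properties. For each $j$, a uniform $w\in\mathcal W$ satisfies*

$$\sum_{c=1}^k\psi_c\big(T_{c,j}(w)\big)=e_j \tag{11}$$

*with probability at least $1-p^{-3/2}$. The coordinates of the $\psi_c$ are rationals of absolute value at most $p^2$, with a common denominator at most $p$.*

*Proof.* Let $s$ be the least integer with $s^s\ge p$. Then $s=o(\log p)$ and $s^s\le es(s-1)^{s-1}<esp$. Choose a prime $M$ with $s^3<M\le2s^3$, and distinct points $\nu_1,\ldots,\nu_p$ in $\{0,\ldots,s-1\}^s$. Define vectors in $\mathbb Z_M^{s+2}$ by

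$$v_j=(\nu_j,\ \|\nu_j\|^2,\ 1),\qquad u_j=(-2\nu_j,\ 1,\ \|\nu_j\|^2).$$

Then $\langle v_j,u_{j'}\rangle=\|\nu_j-\nu_{j'}\|^2$ modulo $M$. Since the squared distance is less than $M$, this is zero exactly when $j=j'$.

Define integer-valued functions on $\mathbb Z_M$ by

$$\chi(0)=M-1,\quad\bar\chi(0)=1,\qquad\chi(a)=-1,\quad\bar\chi(a)=1-M\quad(a\ne0).$$

They satisfy $\sum_a\chi(a)=0$ and $\chi(a)\bar\chi(a)=M-1$ for every $a$.

Let $\mathcal W=\mathbb Z_M^{s+2}\times\{0,\ldots,p^2-1\}$ and $k=2M$. Identify $c$ with a pair $(t,\iota)\in\mathbb Z_M\times\{0,1\}$. For $w=(\omega,\zeta)\in\mathcal W$, set

$$T_{c,j}(\omega,\zeta)=\big(\omega+tv_j,\ \ \zeta+\iota\,\bar\chi(\langle\omega,u_j\rangle)\bmod p^2\big),$$

$$\psi_c(\omega,\zeta)_{j'}=\frac{(2\iota-1)\,\zeta\,\chi(\langle\omega,u_{j'}\rangle)}{M(M-1)} .$$

The map $T_{c,j}$ is a permutation, because $\omega$ can be recovered from its first component and then $\zeta$ from its second.

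With probability at least $1-M/p^2\ge1-p^{-3/2}$, the integer $\zeta+\bar\chi(\langle\omega,u_j\rangle)$ lies in $\{0,\ldots,p^2-1\}$. In that case, summing over $\iota$ cancels $\zeta$, and coordinate $j'$ of the left side of (11) equals

$$\frac{\bar\chi(\langle\omega,u_j\rangle)}{M(M-1)}\sum_{t\in\mathbb Z_M}\chi\big(\langle\omega,u_{j'}\rangle+t\langle v_j,u_{j'}\rangle\big).$$

If $j'\ne j$, the argument of $\chi$ runs through all of $\mathbb Z_M$, and the sum is zero. If $j'=j$, the argument is constant, and the expression equals 1. This proves (11).

Finally, $M^{s+2}\le2^{s+2}s^6(esp)^3\le p^4$ for large $p$, so $p^2\le q\le p^6$. The remaining bounds follow from $M\le2s^3$ and $s=o(\log p)$. □

The next lemma is the compression step. Let $\theta\in\{0,1\}^p$ have its ones at $j_1<\cdots<j_N$, where $N\ge1$. Take $k$, $q$ and $\mathcal W$ from Lemma 1, and put

$$h=\lceil N^{1/(1+\alpha)}\rceil,\qquad P=q^g,\qquad p'=khP .$$

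Let $\mathcal I$ be a label cover instance with these parameters and with labels in $\mathcal W$. Define the $p'\times p$ matrix $G(\mathcal I,\theta)$ to have one row for each entry $a$ of each list $i$, namely

$$\sum_{(r,c):\ i(r,c)=i}\psi_c\Big(T_{c,j_r}\big(\pi(r,c,a)\big)\Big)^T . \tag{12}$$

**Lemma 2.** *For sufficiently large $p$, we have $p^2\le p'\le p^{8g}$. The entries of $G(\mathcal I,\theta)$ are bounded in absolute value by $p^3$ and have a common denominator at most $p$. Moreover:*

*(a) Let $\mathcal I$ be planted, and let $\theta'\in\{0,1\}^{p'}$ indicate its $kh$ hidden entries. Then $G(\mathcal I,\theta)^T\theta'=\theta$ with probability at least $1-p^{-1/2}$.*

*(b) If $\mathcal I$ is null, the law of $G(\mathcal I,\theta)$ is the same for all $\theta$ with $N$ ones.*

*Proof.* Since $h\le N\le p$, we have $p^2\le q\le p'\le(\log p)^4p^{1+6g}\le p^{8g}$. A list belongs to only one group, so the sum in (12) has at most $N\le p$ terms. This gives the bounds on the entries.

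Each pair $(r,c)$ contributes to exactly one list, and the hidden entry of that list has label $w_r$. Hence

$$G(\mathcal I,\theta)^T\theta'=\sum_{r=1}^N\sum_{c=1}^k\psi_c\big(T_{c,j_r}(w_r)\big).$$

By (11) and a union bound, this equals $\sum_re_{j_r}=\theta$ with probability at least $1-Np^{-3/2}$. This proves (a).

Under the null law, the labels are independent and uniform, and they are independent of the attachments. Applying a fixed permutation to each label preserves this joint law. The matrix depends on $\theta$ only through the permuted labels, which proves (b). □

**Lemma 3.** *Let $k\le h$ and $N\le h^{3/2}$. For a set $T$ of lists, let $n_r(T)$ be the number of lists in $T$ attached to constraint $r$, and put $x(T)=\sum_r(n_r(T)-1)_+$. With probability tending to one as $h\to\infty$, $x(T)\le7|T|$ for every $T$ with $|T|\le h^{1/6}$.*

*Proof.* Fix $T$ of size $1\le t\le h^{1/6}$. The variables $n_r(T)$ are independent, and each is a sum of independent indicators with total mean $t/h$. Thus $\Pr\{n_r(T)\ge j\}\le(t/h)^j/j!$. For $\lambda=h^{1/3}$ we have $\lambda t/h\le1$, and so

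$$\mathbb E\,\lambda^{x(T)}\le\Big(1+\sum_{j\ge2}\frac{\lambda^{j-1}(t/h)^j}{j!}\Big)^N\le\exp\Big(\frac{N\lambda t^2}{h^2}\Big)\le e^t .$$

By Markov's inequality, $\Pr\{x(T)\ge7t\}\le e^th^{-7t/3}$. There are at most $h^{2t}$ sets of size $t$. The total failure probability is at most $\sum_{t\ge1}(eh^{-1/3})^t$, which tends to zero. □

## APPENDIX C. ALGORITHM FOR CONSTRUCTING THE LOADINGS

The input is a threshold $D$ and a vector $z\in\mathbb Z^m$ with $\|z\|_\infty\le H=m^{A'}$.

**Step 1.** (Initial representation) Let $d_0=m$ and $p_0=m(2H+1)$. Index the rows of the $p_0\times m$ matrix $\Lambda^{(0)}$ by the integer pairs $(j,a)$ with $1\le j\le m$ and $|a|\le H$, and let row $(j,a)$ be $a\,e_j^T$. Let $\theta^{(0)}$ indicate the $m$ pairs $(j,z_j)$. Then $(\Lambda^{(0)})^T\theta^{(0)}=z$, and $\Lambda^{(0)}$ does not depend on $z$.

**Step 2.** (Compression) If $d_l>D$, draw an independent planted instance $\mathcal I_l$ with the parameters of Lemma 2 for $p=p_l$ and $N=d_l$. Write $k_l$, $h_l$ and $P_l$ for these parameters. Set

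$$G_l=G(\mathcal I_l,\theta^{(l)}),\qquad\Lambda^{(l+1)}=G_l\Lambda^{(l)},\qquad d_{l+1}=k_lh_l,\qquad p_{l+1}=k_lh_lP_l ,$$

and let $\theta^{(l+1)}$ indicate the hidden entries of $\mathcal I_l$.

**Step 3.** Repeat Step 2 until the first level $L$ with $d_L\le D$. Return $\Lambda_z=\Lambda^{(L)}$ and $\theta_z=\theta^{(L)}$.

**Step 4.** (Reference loadings) To obtain $\Lambda_*$, form the same product $G_{L-1}\cdots G_0\Lambda^{(0)}$, but build each $G_l$ from an independent null instance and the fixed vector whose first $d_l$ coordinates are one and whose other coordinates are zero.
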